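\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TopDown}{\textsf{TopDown}\xspace}
\newcommand{\Toy}{\textsf{ToyDown}\xspace}
\newcommand{\Reh}{\textsf{Rehearse}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Census Rehearsal: Differential Privacy for\\ Districts Drawn from the Released Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error formulas that support redistricting with differentially private Census data assume that a district is chosen independently of the noise. Real districts are drawn from the noised table. Given $m$ procedures declared in advance, which may be arbitrary randomized functions of the table, we construct a single $\eps$-differentially private table of $n$ non-negative, fractional counts that is accurate on the districts those procedures draw from it. The errors are within a factor $O(\sqrt{\log n\log 2m})$ of the fixed-district standard deviation found by Cohen, Duchin, Matthews and Suwal. The result holds for all linear queries and all factorization strategies, and it controls attenuation in declared regressions. On a grid, districts with $P$ cut edges have expected error $O(\sqrt{P\log n\log 2m}/\eps)$, whereas every unbiased or whole-number $\eps$-private table ($\eps\le1$) can be driven to error $\Omega(P)$ by two simple rules. The main algorithm is not efficient. A version with approximate privacy and larger logarithmic factors runs in time polynomial in $n$ and $m$.
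\end{abstract}

\section{Introduction}

The 2020 Census protected its redistricting data with \TopDown, an algorithm built on differential privacy \cite{TopDown,DMNS}. Cohen, Duchin, Matthews and Suwal \cite{CDMS} asked whether the added noise endangers population balance or enforcement of the Voting Rights Act. Their analysis of a simplified algorithm, \Toy, expresses the error in a district as a sum of independent terms, which come from the geographic units that the district splits. These terms largely cancel. A district with $P$ blocks along its boundary has error of order $\sqrt P$.

The cancellation requires the district to be independent of the noise, but redistricting happens after the table is published. A line-drawer who annexes the blocks that look smallest is selecting on the noise, and can accumulate error of order $P$. So can a plaintiff who searches for the district that looks most heavily minority. Attenuation in ecological regression has the same cause, since least squares computes its precinct weights from the noised counts.

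In this paper we show that the publisher can remove this effect without interacting with the users. We model a user as an \emph{analyst}: any randomized map from tables to queries. The publisher declares a list of analysts, possibly infinite, and then releases one table. Our algorithm, \Reh, makes that table accurate on the queries that the listed analysts will derive from it. We take up three questions.

\paragraph{Districts drawn from the table.}
For $m$ listed analysts, the error of \Reh is the \Toy standard deviation of the district actually drawn, times $O(\sqrt{\log n\log 2m})$, where $n$ is the number of cells in the table. More generally, it matches the bound that any Gaussian factorization mechanism gives for $m$ \emph{fixed} queries, with $\log n$ in place of $\log(1/\delta)$ (Theorem~\ref{thm:main}). Privacy is pure, the counts are non-negative, and the total is exact. A listed analyst who also learns $s$ arbitrary bits about the confidential data pays a factor of order $\sqrt s$. On grids this dependence is optimal, and the whole bound is optimal up to $\sqrt{\log n}$.

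\paragraph{Unbiased and whole-number tables.}
The debate over \TopDown has compared two kinds of product: unbiased noisy measurements, and microdata with whole-number counts. We prove that neither kind can have this guarantee (Theorem~\ref{thm:lower}). For every such $\eps$-private release with $\eps\le1$, there is a population on which one of two rules, ``take the low blocks'' or ``take the high blocks,'' has error linear in the boundary. A table that is safe to optimize over must therefore allow both bias and fractions.

\paragraph{Regression without a correction.}
When the rule that forms precincts and weights is listed, ordinary regression on the released counts needs no errors-in-variables correction. For precincts of bounded size, the privacy error in a coefficient is bounded by a multiple of the usual standard-error factor, simultaneously for all election outcomes (Corollary~\ref{cor:er}).

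\medskip
These results are theoretical. The constants are large, \Reh can take exponential time, and nothing is promised to an unlisted analyst. Some restriction of the last kind is necessary, because a user who knows the true data can always select the blocks that were overcounted.

\section{Background on noise and adaptive use}

\subsection{Fixed districts}

\Toy adds Laplace noise at every node of a geographic hierarchy and then restores consistency. It is a relative of the factorization mechanisms, which measure a linear function of the data with additive noise \cite{matrix}. For fixed queries and large datasets, these are essentially optimal under approximate privacy \cite{ENU}. For small datasets, Fitzsimons \cite{Fitz} recently proved the conjectured square-root error rate under pure privacy. Requiring non-negative output has a cost even for fixed queries \cite{uncertainty}.

Empirical studies have examined plans drawn on noised data \cite{Kenny,CC}, and one proposed remedy is to publish the measurements without post-processing \cite{Kenny}. Gong \cite{Gong} explains why naive regression on such measurements is biased. Statisticians call noise \emph{classical} when it is centered given the truth, and \emph{Berkson} when it is centered given the report \cite{Berkson}. Only the second kind leaves linear regression undistorted. Our theorem can be read as producing Berkson-type errors on every input, with no prior on the population.

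\subsection{Queries that depend on the answers}

The closest earlier result is that of Nikolov and Tang \cite{NT}. They answer adaptively chosen linear queries under approximate privacy, with error within polylogarithmic factors of the best factorization. Their curator stays online and consults the confidential data for each query, so their analyst needs no restriction. Our curator publishes once. Their algorithm can be adapted to that setting, and we do so in Proposition~\ref{prop:fast}. The resulting error is linear in $\log m$. Theorem~\ref{thm:main} uses a different method to get the optimal $\sqrt{\log m}$, under pure privacy. The difference is polynomial for an analyst with side information, for whom $m=2^s$.

The demand that a prediction be accurate on sets defined by the prediction itself comes from calibration \cite{FV} and multicalibration \cite{HKRR}. Private iterative fitting in the style of \cite{HKRR,HLM} leads to errors that grow polynomially with the population. The bound in Theorem~\ref{thm:main} does not involve the population.

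\section{Analysts and \Reh}

\subsection{Setup and notation}

There are $n\ge2$ \emph{cells}, such as blocks or pairs of a block and a demographic type. The input is a histogram $x\in\mathbb N^n$ with public total $N\ge1$. Two inputs are \emph{neighbors} if one arises from the other by moving one person. An algorithm $M$ is $(\eps,\delta)$-private if $\Prb(M(x)\in B)\le e^\eps\,\Prb(M(x')\in B)+\delta$ for all neighbors and all events $B$. It is $\eps$-private if this holds with $\delta=0$.

Our algorithms release a table in
\[\mathcal Y=\{y\in\R^n: y\ge0,\ \textstyle\sum_u y_u=N\}.\]
Counts for larger units are sums of cells, so they are automatically consistent. A \emph{query} is a vector $q\in\R^n$, and its error is $\ip{q}{y-x}$. A \emph{district} $D$ is a set of cells, with error $E_D=\ip{\one_D}{y-x}$. We write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Analysts]
An \emph{analyst} $a$ is a measurable randomized map from tables $y$ to queries $q_a$. A \emph{list} is a countable family of analysts with weights $\pi_a>0$ summing to $1$. The list does not depend on $x$. Analysts may share random coins, which are independent of the release.
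\end{definition}

An analyst may run a Markov chain, solve an integer program, or consult any public data. No continuity or efficiency is assumed.

\begin{definition}[Strategy, cost]
A \emph{strategy} is a matrix $A$ of rank $n$ whose $n$ columns $A_u$ satisfy $|A_u|\le1$. The \emph{cost} of a query is $\|q\|_A=\min\{|r|:A^{\top}r=q\}$.
\end{definition}

The Gaussian mechanism applied to $Ax$ answers a fixed query $q$ with standard deviation of order $\|q\|_A\sqrt{\log(1/\delta)}/\eps$. Column norms and costs depend only on $A^\top A$. In the algorithms we therefore replace $A$ by $(A^\top A)^{1/2}$ and treat it as an invertible $n\times n$ matrix. Then $\|q\|_A=|r|$ for $r=A^{-\top}q$.

\subsection{The algorithm}\label{sec:alg}

Set $\tau=2\sqrt{\ln 6n}$ and $\sigma=4\tau/\eps$. Let $\theta=Ax/\sigma$, and let $\Pi$ be the Euclidean projection onto the convex set $K=A\mathcal Y/\sigma$. Each point $c\in\R^n$ represents the table $y(c)=\sigma A^{-1}\Pi c\in\mathcal Y$. We measure fit with a multivariate Huber loss \cite{Huber}:
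\[
\Psi(z)=\tfrac12|z|^2-\tfrac12\dist(z,Q)^2,\qquad Q=\{\zeta:|\ip{\zeta}{A_u}|\le\tau\text{ for all }u\}.
\]

\Reh has two stages. The first is a random walk that never sees the data. It starts at $c=0$ and repeatedly does one of the following, each with probability $1/3$.
\begin{itemize}
\item \emph{Cell step.} Add to $c$ one of the $2n$ vectors $\pm\tau A_u$, chosen uniformly.
\item \emph{Analyst step.} Choose $a$ with probability $\pi_a$ and run it on $y(c)$. Let $v_a$ be the unit vector along $A^{-\top}q_a$, or $0$ if $q_a=0$. Move to $\Pi c+gv_a$, where $g\sim\mathcal N(0,1)$.
\item \emph{Stop.}
\end{itemize}
The second stage accepts the final point $c$ with probability $e^{-\Psi(\theta-c)}$ and releases $y(c)$. If the point is rejected, the walk is run afresh. The number of attempts is not published.

\section{Methods}

Our main tool is a way to find a local optimum privately without paying for the steps that lead to it. We run the exponential mechanism \cite{MT} once, with a base measure that is nearly invariant under the available moves.

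\begin{lemma}[Private local optimality]\label{lem:local}
Let $L(x,c)\ge0$ be a finite measurable loss that changes by at most $\eps/2$ when $x$ is replaced by a neighbor. Let $\kappa_1,\dots,\kappa_j$ be Markov kernels on the states $c$, not depending on $x$. Let $\nu$ be the law of the final state of a walk that starts at a fixed $c_0$ and, at each step, either stops or applies one of the kernels, each option having probability $1/(j+1)$. Let $M(x)$ have density proportional to $e^{-L(x,\cdot)}$ with respect to $\nu$. Then $M$ is $\eps$-private. Moreover, for all $x$, all $i$, and all $\ell\ge1$,
\[
\E_{c\sim M(x)}\ \E_{c'\sim\kappa_i^\ell(c)}\ e^{L(x,c)-L(x,c')}\le(j+1)^\ell .
\]
\end{lemma}

\begin{proof}
Let $Z=\int e^{-L(x,c)}\,d\nu(c)\in(0,1]$. Passing to a neighbor changes both $e^{-L}$ and $Z$ by a factor of at most $e^{\eps/2}$, which gives privacy. Conditioning on the last move of the walk gives $(j+1)\nu=\delta_{c_0}+\sum_i\nu\kappa_i$. Hence $\nu\kappa_i\le(j+1)\nu$ as measures, and $\nu\kappa_i^\ell\le(j+1)^\ell\nu$ by iteration. The expectation in the statement equals $Z^{-1}\int e^{-L(x,c')}\,d(\nu\kappa_i^\ell)(c')$.
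\end{proof}

For example, take any score of sensitivity $1$ on a finite directed graph with out-degrees at most $b$. The lemma privately finds a vertex at which, with probability $1-\beta$, no out-neighbor improves the score by more than $(2/\eps)\ln(2b/\beta)$. Neither the size of the graph nor the length of its improving paths enters. Private local search that composes one selection per step, as in \cite{GLMRT}, pays for that length. In \Reh, a large error on an analyst's query would make that analyst's step an improving move.

The lemma borrows from two older ideas. Stationary distributions are a standard route to calibration and swap regret \cite{FV,BM}. In algorithmic statistics, a model of minimum description length is shown to fit the data well, because a detectable misfit would shorten the description \cite{VV}. We have not seen either idea used to choose the base measure of a private mechanism.

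\section{Districts drawn from the table}

\subsection{Error bounds for \Reh}

For $\pi\in(0,1]$ and $\beta\in(0,1)$, put
\[\Lambda(\pi,\beta)=16\sqrt{\ln(6n)\,\ln\frac{9}{\pi\beta}}+23\ln\frac2\beta .\]

\begin{theorem}[Error on queries chosen from the release]\label{thm:main}
For every $\eps>0$, strategy $A$, and list of analysts, \Reh is $\eps$-private and releases a table $y\in\mathcal Y$. Let the analysts be run on $y$. For every input $x$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|\ip{q_a}{y-x}|\le\frac{\|q_a\|_A}{\eps}\,\Lambda(\pi_a,\beta)\qquad\text{for all listed }a.
\]
In particular, for $m$ equally weighted analysts whose queries have cost at most $\gamma$, the expected largest error is $O(\gamma\sqrt{\log n\log 2m}/\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three features of the statement are useful.

First, the bound involves the cost of the query actually asked. It does not depend on how many queries the analyst might have asked, and a user can evaluate it from public information.

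Second, it covers side information. A procedure that receives $s$ bits of advice, depending in any way on $x$ and $y$, amounts to $2^s$ analysts. The guarantee holds for all of them at once.

Third, the list can be universal. Give each program of $s$ bits the weight $2^{-2s-1}$, and let a program that fails to halt return the zero query. Then one table serves every program, with expected error $O(\gamma\sqrt{(s+1)\log n}/\eps)$ when its queries cost at most $\gamma$. This release is a well-defined distribution, but sampling from it requires a time limit on the programs.

\subsection{Fragmentation and perimeter}

Let the cells be the leaves of a hierarchy of uniform depth $d$, with root $1$, levels $H_1,\dots,H_d$, and budget allocation $\eps=\sum\eps_\ell$. Following \cite{CDMS}, give a leaf weight $w_h=1$ if it lies in $D$ and $0$ otherwise. Give every other node the average weight of its children, and write $\hat h$ for the parent of $h$. For a \emph{fixed} district, the error variance of \Toy is shown in \cite{CDMS} to be
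\[
V(D)=\frac{8w_1^2}{\eps_1^2}+\sum_{\ell=2}^d\frac{8}{\eps_\ell^2}\sum_{h\in H_\ell}(w_h-w_{\hat h})^2 .
\]

\begin{corollary}[District error]\label{cor:district}
\emph{(a)} For every hierarchy and positive allocation there is a strategy for which, with probability at least $1-\beta$, every district $D$ drawn by a listed analyst $a$ satisfies
\[|E_D|\le\Lambda(\pi_a,\beta)\sqrt{V(D)/8}.\]
\emph{(b)} On a $k\times k$ grid with $k\ge2$ a power of two, there is a strategy with $\|\one_D\|_A^2\le2+24|\partial D|$ for all $D$, where $|\partial D|$ is the number of cut edges. Thus $2^s$ equally weighted analysts, $s\ge1$, whose districts have at most $P\ge1$ cut edges have expected largest error $O(\sqrt{Ps\log n}/\eps)$.
\end{corollary}

The proof is in Appendix~\ref{app:cost}. A procedure that draws a whole plan counts as one analyst per district. If its plan is balanced on the table, then the plan is balanced in truth up to the errors in (a). The minority margin in a demonstration district is also a linear query. A margin on the table that exceeds the bound of Theorem~\ref{thm:main} therefore certifies a true majority, however hard the listed procedure searched for it.

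\subsection{Sparse tables and running time}

When there are many more cells than people, the relevant benchmark is the square-root rate. It too survives the choice of queries from the table.

\begin{theorem}[Sparse tables]\label{thm:sparse}
Suppose $N\le n/\eps$, and that all listed analysts return queries in $[-1,1]^n$. There is an $\eps$-private algorithm with output $y\in\mathcal Y$ such that, for every $x$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
\[
|\ip{q_a}{y-x}|\le4\sqrt{\frac{N\ln n\,\ln(8/(\pi_a\beta))}{\eps}}\qquad\text{for all listed }a.
\]
\end{theorem}

For $N>n/\eps$, Theorem~\ref{thm:main} with $A=I$ gives the same order of expected error, since $|q|\le\sqrt{\eps N}$. For analysts that ignore the table, the two bounds together recover the worst-coordinate rate of Fitzsimons \cite{Fitz}. The proof, in Appendix~\ref{app:main}, is a second application of Lemma~\ref{lem:local}.

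Short lists can be handled efficiently if we accept approximate privacy and more logarithms.

\begin{proposition}[Polynomial time]\label{prop:fast}
Let $0<\eps\le1$ and $\delta,\beta\in(0,1/2]$. For any strategy and any $m$ analysts, there is an $(\eps,\delta)$-private algorithm with output $y\in\mathcal Y$ such that, for every $x$, with probability at least $1-\beta$, all the analysts have
\[|\ip{q_a}{y-x}|\le C\,\|q_a\|_A\,\log n\,\log(1/\delta)\,\log(mn/\beta)/\eps ,\]
where $C$ is an absolute constant. It solves $O(n)$ convex quadratic programs and otherwise uses $\mathrm{poly}(n,m,1/\beta)$ analyst calls and real-arithmetic operations.
\end{proposition}

The proof, in Appendix~\ref{app:fast}, is built on the layered updates of Nikolov and Tang \cite{NT}.

\section{Unbiased and whole-number tables}

Let $S$ be a set of $k<n$ cells, and let $D_0$ be a district disjoint from $S$. Think of $S$ as the blocks along the boundary of $D_0$. Given an integer $\mu\ge0$, define two analysts by
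\[
D^-=D_0\cup\{u\in S:y_u\le\mu\},\qquad D^+=D_0\cup\{u\in S:y_u>\mu\}.
\]

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\eps\le1$, $0\le\delta\le\eps/11$, and $N\ge k(\mu+\lfloor1/\eps\rfloor)$. Let $M$ be any $(\eps,\delta)$-private algorithm with output $y\in\R^n$.
\begin{enumerate}
\item[(a)] Suppose $\E y=x$ for all $x$. If $\delta>0$, suppose also that every $y_u$ has variance at most $V$ on every input, where $\delta(V+\eps^{-2})\le1/(22\eps)$. Then for some $x$, one of $D^\pm$ has $\E|E_D|\ge k/(11\eps)$.
\item[(b)] Suppose $y$ always has integer entries. Then for some $x$, one of $D^\pm$ has $\E|E_D|\ge k/10$.
\item[(c)] For each integer $1\le s\le k$ there are $2^s$ analysts, not depending on $M$ and each returning a district between $D_0$ and $D_0\cup S$, whose expected largest error is at least $\sqrt{sk}/(80\eps)$ for some $x$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses the familiar reasoning of reconstruction attacks \cite{DN}. To interpret the theorem, take a $k\times k$ grid with $k\ge4$ a power of two. Let $D_0$ be its left half and $S$ the next column. Every district between $D_0$ and $D_0\cup S$ is contiguous, has contiguous complement, and has at most $2k$ cut edges. Against the two analysts $D^\pm$, the worst-case expected errors of $\eps$-private releases compare as follows.
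\begin{center}
\begin{tabular}{l|c}
Release & Error\\ \hline
any unbiased table, such as \Toy & $\Omega(k/\eps)$\\
any whole-number table & $\Omega(k)$\\
\Reh & $O(\sqrt{k\log k}/\eps)$
\end{tabular}
\end{center}
Part (b) applies to \TopDown when its invariants are held fixed and permit the populations used in the proof. Part (c) shows that Corollary~\ref{cor:district}(b) is optimal up to $\sqrt{\log n}$ on this grid, for $P=2k$ and all $1\le s\le k$. At $s=k$ it shows that no table can achieve $o(k/\eps)$ error against all analysts.

\section{Ecological regression with noise}

Let the cells be pairs of a block and a group in a set $T$. A \emph{design rule} maps the table, and possibly random coins, to disjoint precincts $P_1,\dots,P_p$ and a diagonal matrix $\Omega$ of non-negative weights. Let $X$ and $Y$ be the $p\times|T|$ matrices of true and released group counts by precinct.

We consider ecological regression in its count form. The precinct votes are $U=Xb+\eta$, where $b$ holds the support rates of the groups and $\eta$ is the residual. (The experiments in \cite{CDMS} regress shares on shares.) A user who ignores the privacy noise estimates $b_j$ by
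\[\hat b_j=\ip{\ell_j}{U},\qquad \ell_j=\Omega Y(Y^\top\Omega Y)^{-1}e_j .\]

\begin{corollary}[Regression error]\label{cor:er}
Suppose $A$ includes the rows of $\sqrt\rho\,I$, and that the design rule forms precincts of at most $B$ blocks. There are $|T|^2$ analysts with the following property. If each is listed with weight at least $\pi$, then with probability at least $1-\beta$, whenever $Y^\top\Omega Y$ is invertible,
\[
\bigl|\hat b_j-b_j-\ip{\ell_j}{\eta}\bigr|\le|\ell_j|\,\|b\|_1\sqrt{B/\rho}\ \frac{\Lambda(\pi,\beta)}{\eps}\qquad\text{for all }b,\ \eta,\ j .
\]
\end{corollary}

\begin{proof}
For $j,t\in T$, let analyst $(j,t)$ return $q_{jt}=\sum_i(\ell_j)_i\one_{P_i\times\{t\}}$, or $0$ if the matrix is singular. Its cost is at most $|q_{jt}|/\sqrt\rho\le|\ell_j|\sqrt{B/\rho}$. Since $\ell_j^\top Y=e_j^\top$,
\[\hat b_j-b_j-\ip{\ell_j}{\eta}=\ip{\ell_j}{(X-Y)b}=\sum_tb_t\ip{q_{jt}}{x-y}.\]
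Now apply Theorem~\ref{thm:main}.
\end{proof}

The term $\ip{\ell_j}{\eta}$ is ordinary sampling error, and $|\ell_j|$ is the factor that converts the residual standard deviation into a standard error. Take $\Omega=I$ and suppose the least eigenvalue of $Y^\top Y$ is of order $p$, which the user can check. With the other parameters fixed, the privacy error is then $O(\sqrt{\log n/p})$. By contrast, suppose independent centered noise of variance $\varsigma^2$ is added to $X$, and $X^\top X/p\to\Sigma$. Under the usual regression assumptions the estimate converges to $(\Sigma+\varsigma^2I)^{-1}\Sigma b$, so the attenuation persists however many precincts there are.

The weights in the corollary must come from the design rule. Weighting by the turnout in a later election is not covered.

\section{Conclusion}

Cohen, Duchin, Matthews and Suwal found that district error is governed by how the district fragments the hierarchy. For districts drawn from the data, this can fail under every unbiased or whole-number private release. It is restored, up to logarithmic factors, by a release that anticipates the procedures that will be applied to it. Such a table could accompany existing products at the usual cost in privacy budget, and its analysts could consult those products as well.

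Two questions remain open. We do not know whether the optimal $\sqrt{\log m}$ dependence can be reached in time polynomial in $n$ and $m$. We also do not know whether the factor $\sqrt{\log n}$ can be removed under concentrated differential privacy.

\appendix

\section{Analysis of \Reh}\label{app:main}

We use one Gaussian integral twice: for $g\sim\mathcal N(0,1)$ and $\xi\in\R$,
\begin{equation}\label{eq:gauss}
\E\,e^{g\xi-g^2/2}=2^{-1/2}e^{\xi^2/4}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The loss.} Completing the square gives
\[\Psi(z)=\max_{\zeta\in Q}\bigl(\ip{\zeta}{z}-\tfrac12|\zeta|^2\bigr).\]
Hence $0\le\Psi(z)\le\frac12|z|^2$, and $|\Psi(z+tA_u)-\Psi(z)|\le\tau|t|$ for all $u$ and $t$.

The maximizer $\zeta$ is the projection of $z$ onto $Q$, so $|z-\zeta'|^2\ge|z-\zeta|^2+|\zeta'-\zeta|^2$ for all $\zeta'\in Q$. For any vector $w$ it follows that
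\[
\ip{\zeta'}{z-w}-\tfrac12|\zeta'|^2\le\Psi(z)-\ip{\zeta}{w}-\ip{\zeta'-\zeta}{w}-\tfrac12|\zeta'-\zeta|^2\le\Psi(z)-\ip{\zeta}{w}+\tfrac12|w|^2 .
\]
If $z\notin Q$, then $\zeta$ lies on the boundary of $Q$, so $\ip{\zeta}{b}=\tau$ for some $b\in\{\pm A_u\}$. Taking $w=\tau b$ and maximizing over $\zeta'$ gives
\begin{equation}\label{eq:step}
\Psi(z-\tau b)\le\Psi(z)-\tau^2/2 .
\end{equation}

\emph{Privacy.} Let $L(x,c)=\Psi(Ax/\sigma-c)$. Moving one person changes $L$ by at most $2\tau/\sigma=\eps/2$. The accepted point has exactly the law in Lemma~\ref{lem:local}, with the cell step as $\kappa_1$ and the analyst step as $\kappa_2$. So it is $\eps$-private, and so is $y(c)$.

\emph{Cell steps.} Let $\Delta=\dist(\theta-c,Q)$, and let $i\ge0$ be an integer. A cell step has length at most $\tau$. If $\Delta>i\tau$, we can therefore apply \eqref{eq:step} $i+1$ times in succession. This gives a sequence of $i+1$ cell steps that lowers the loss by at least $(i+1)\tau^2/2$. The sequence has probability at least $(2n)^{-(i+1)}$ under $\kappa_1^{i+1}$. By Lemma~\ref{lem:local} and the choice of $\tau$,
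\[
\Prb(\Delta>i\tau)\le\bigl(6n\,e^{-\tau^2/2}\bigr)^{i+1}=e^{-(i+1)\tau^2/4}.
\]
Thus $\Prb(\Delta>\lambda)\le e^{-\lambda\tau/4}$ for all $\lambda\ge0$. With probability at least $1-\beta/2$, we have $\Delta\le4\ln(2/\beta)/\tau$.

\emph{Analyst steps.} Let $\xi_a=\ip{v_a}{\theta-\Pi c}$. Since $\theta\in K$, we have $|\theta-\Pi c|\le|\theta-c|$. Therefore
\begin{align*}
\Psi(\theta-c)&=\tfrac12|\theta-c|^2-\tfrac12\Delta^2\ \ge\ \tfrac12|\theta-\Pi c|^2-\tfrac12\Delta^2,\\
\Psi(\theta-\Pi c-gv_a)&\le\tfrac12|\theta-\Pi c|^2-g\xi_a+\tfrac12g^2 .
\end{align*}
So the analyst step lowers the loss by at least $g\xi_a-g^2/2-\Delta^2/2$. Given $c$, the law of $v_a$ in that step is the same as its law when $a$ is run on the released table. Lemma~\ref{lem:local} and \eqref{eq:gauss} now give
\[
\E\Bigl[e^{-\Delta^2/2}\sum_a\pi_ae^{\xi_a^2/4}\Bigr]\le3\sqrt2 .
\]
The left side depends only on the marginal law of each analyst, so shared coins do no harm. By Markov's inequality, the quantity in brackets is at most $9/\beta$ with probability at least $1-\beta/2$. On that event, for every $a$,
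\[|\xi_a|\le2\sqrt{\ln(9/(\pi_a\beta))}+\sqrt2\,\Delta .\]

\emph{Conclusion.} We have $\ip{q_a}{x-y}=\ip{A^{-\top}q_a}{A(x-y)}=\sigma\|q_a\|_A\,\xi_a$. Insert $\sigma=4\tau/\eps$ and the bound on $\Delta$, and use $16\sqrt2<23$. This gives the stated inequality. The algorithm does not depend on $\beta$, so integrating over $\beta$ gives the bound in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The states are probability vectors $c$ with all $c_u\ge n^{-2}$. The walk starts at the uniform vector, and $c$ represents the table $y=Nc$. Put $\lambda=\eps/(4\ln n)$ and
\[L(x,c)=\lambda\sum_ux_u\ln(1/c_u).\]
Moving one person changes $L$ by at most $2\lambda\ln n=\eps/2$.

There is one kernel. It chooses $a$ with probability $\pi_a$, obtains $q=q_a$ from the table $Nc$, and draws $t=g/\sqrt{\lambda N}$ with $g\sim\mathcal N(0,1)$. It then makes a multiplicative-weights update with a floor:
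\[c'_u=\Bigl(1-\frac1n\Bigr)\frac{c_ue^{tq_u}}{\sum_vc_ve^{tq_v}}+\frac1{n^2}.\]
Hoeffding's lemma gives $\ln(c'_u/c_u)\ge tq_u-t\ip{q}{c}-t^2/2-2/n$. Also $2\lambda N/n\le1$, because $N\le n/\eps$. Hence
\[L(x,c)-L(x,c')\ge g\xi_a-g^2/2-1,\qquad\text{where }\xi_a=\sqrt{\lambda/N}\,\ip{q_a}{x-y}.\]
Lemma~\ref{lem:local} and \eqref{eq:gauss} give privacy and $\E\sum_a\pi_ae^{\xi_a^2/4}\le2\sqrt2\,e<8$. By Markov's inequality, with probability at least $1-\beta$ every $a$ has $|\xi_a|\le2\sqrt{\ln(8/(\pi_a\beta))}$. This is the claim.
\end{proof}

\section{District costs}\label{app:cost}

\begin{proof}[Proof of Corollary~\ref{cor:district}]
Let $\one_h$ be the indicator of the leaves below $h$. Choose $\rho_\ell>0$ with $\sum\rho_\ell\le1$, and let $A$ have a row $\sqrt{\rho_\ell}\,\one_h^\top$ for each $h\in H_\ell$. This is a strategy. Telescoping along the path to each leaf gives $\one_D=w_1\one_1+\sum_{h\ne1}(w_h-w_{\hat h})\one_h$. So
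\begin{equation}\label{eq:cost}
\|\one_D\|_A^2\le\frac{w_1^2}{\rho_1}+\sum_{\ell\ge2}\frac1{\rho_\ell}\sum_{h\in H_\ell}(w_h-w_{\hat h})^2 .
\end{equation}
For (a), take $\rho_\ell=\eps_\ell^2/\eps^2$. The right side becomes $\eps^2V(D)/8$, and Theorem~\ref{thm:main} applies.

For (b), use the quadtree. Consider a square of side $b$ with weight $w$ and with $e$ cut edges inside it. Join each ordered pair of its cells by the path that follows a row and then a column. Each edge lies on at most $b^3/2$ of these paths. The $b^4w(1-w)$ paths that start in $D$ and end outside it all cross a cut edge, so $w(1-w)\le e/(2b)$.

The four children have weights in $[0,1]$ with mean $w$, so their squared deviations sum to at most $4w(1-w)\le2e/b$. The inner sum in \eqref{eq:cost} over the squares of side $2^i$ is therefore at most $2^{-i}|\partial D|$. Take $\rho=1/2$ at the root and $\rho=2^{-i/2}/7$ for the other squares of side $2^i$. Since $\sum_{i\ge0}2^{-i/2}<24/7$, these sum to less than $1$, and \eqref{eq:cost} is at most $2+24|\partial D|$.
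\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lfloor1/\eps\rfloor\ge1/(2\eps)$. In all inputs below, the people outside $S$ live in one fixed cell $o\notin S$. Write $f=y-x$.

If $x$ and $x'$ differ by moving at most $t$ people, group privacy gives
\begin{equation}\label{eq:group}
\Prb_{x'}(B)\le e\,\Prb_x(B)+\delta',\qquad\delta'=et\delta\le1/4,
\end{equation}
and the same with $x$ and $x'$ exchanged. Apply this to an event and its complement. It follows that any test between two such inputs, taken with equal probability, errs with probability at least $(1-\delta')/(1+e)\ge1/5$. We also use the identity
\begin{equation}\label{eq:diff}
E_{D^+}-E_{D^-}=\sum_{u\in S,\ y_u>\mu}f_u-\sum_{u\in S,\ y_u\le\mu}f_u .
\end{equation}

(a) Let $x_u=\mu$ throughout $S$, so that \eqref{eq:diff} equals $\sum_{u\in S}|y_u-\mu|$. Fix $u\in S$ and put $G=y_u-\mu$. Let $x'$ be obtained by moving $t$ people from $o$ to $u$. Then $\E_xG=0$ and $\E_{x'}G=t$.

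If $\delta=0$, then \eqref{eq:group} gives $\E_xG^+\ge t/e$. Otherwise let $B=(V+t^2)/t$. Since $(G-B)^+\le G^2/(4B)$, we have $\E_{x'}\min(G^+,B)\ge3t/4$. Integrating \eqref{eq:group} over the level sets of $\min(G^+,B)$ gives
\[3t/4\le e\,\E_xG^++\delta'B,\qquad\text{and}\qquad\delta'B=e\delta(V+t^2)\le t/4 .\]
In both cases $\E_x|G|=2\E_xG^+\ge t/e$. So \eqref{eq:diff} has expectation at least $kt/e$. One of the two districts then has expected absolute error at least $kt/(2e)\ge k/(11\eps)$.

(b) Choose the $x_u$, $u\in S$, independently and uniformly from $\{\mu,\mu+1\}$. Guess that $x_u=\mu+1$ exactly when $y_u>\mu$. Because $y_u$ is an integer, the contribution of $u$ to \eqref{eq:diff} is non-negative, and it is at least $1$ when the guess is wrong. Conditionally on the other cells of $S$, the guess is wrong with probability at least $1/5$. So \eqref{eq:diff} has expectation at least $k/5$ on average over $x$, and hence for some $x$.

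(c) Choose the $x_u$ independently and uniformly from $\{\mu,\mu+t\}$. The testing bound gives $\Prb(|f_u|\ge t/2)\ge1/5$, so $\E\sum_{u\in S}|f_u|\ge kt/10$.

Split $S$ into groups $S_1,\dots,S_s$ of size at most $2k/s$. The analysts share independent uniform signs $(\chi_u)_{u\in S}$. For $b\in\{\pm1\}^s$, analyst $b$ returns $D_b=D_0\cup\bigcup_j\{u\in S_j:\chi_u=b_j\}$. Then $E_{D_b}-E_{D_{-b}}=\sum_jb_j\sum_{u\in S_j}\chi_uf_u$. Khintchine's inequality, $\E|\sum\chi_uf_u|\ge(\frac12\sum f_u^2)^{1/2}$, and Cauchy--Schwarz give
\[
2\,\E_\chi\max_b|E_{D_b}|\ \ge\ \sum_j\E_\chi\Bigl|\sum_{u\in S_j}\chi_uf_u\Bigr|\ \ge\ \frac12\sqrt{\frac sk}\sum_{u\in S}|f_u| .
\]
Averaging over $x$ and $y$ shows that the expected largest error is at least $t\sqrt{sk}/40\ge\sqrt{sk}/(80\eps)$.
\end{proof}

\section{A polynomial-time version}\label{app:fast}

The layered subspaces below, and the accounting that charges only for tests that fire, are from \cite{NT}, which builds on \cite{CL}. We add a stopping rule and a weighted projection that keeps the table in $\mathcal Y$.

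\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Set
\begin{gather*}
J=\lceil\log_2n\rceil+1,\qquad R=\lceil(2/\beta)\ln(4(n+1)/\beta)\rceil,\qquad F=2(n+1)JmR,\\
\Gamma=8+\ln(F/\beta),\qquad k=2\ln(1/\delta)/\eps\ge1,\qquad\sigma=16k+\sqrt{40Jk/\eps}.
\end{gather*}
Define $\theta$ and $K$ as in Section~\ref{sec:alg}, using this $\sigma$. We maintain an orthogonal decomposition $\R^n=W_0\oplus\dots\oplus W_J$, with projections $P_j$, and the squared norm $\Phi(z)=\sum_j2^j|P_jz|^2$. Initially $W_0=\R^n$ and $c=\theta+\mathcal N(0,I)$. A \emph{test} of a unit vector $v$ fires if $\ip{v}{\theta-c}$ plus fresh standard logistic noise exceeds $2\Gamma$. Make at most $n+1$ passes of the following form.
\begin{enumerate}
\item Replace $c$ by its nearest point of $K$ under $\Phi$, and let $y=\sigma A^{-1}c$.
\item Run the analysts jointly on $y$, $R$ times independently. For each resulting $r=A^{-\top}q$ and each $j<J$ with $P_jr\ne0$, test $v=\pm P_jr/|P_jr|$.
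\item If no test fires, release $y$. Otherwise stop testing at the first $v\in W_j$ that fires. Reset the component $\ip{v}{c}$ to $\ip{v}{\theta}+\mathcal N(0,1)$, move the line $\R v$ from $W_j$ to $W_{j+1}$, and begin the next pass.
\end{enumerate}
If the passes run out, release the last $y$.

\emph{Accuracy.} There are at most $F$ tests and at most $F$ scalar Gaussian draws. Except with probability $4Fe^{-\Gamma}\le\beta/4$, every logistic draw has absolute value at most $\Gamma$ and every Gaussian draw has square at most $2\Gamma$. Assume this event.

Initially $\Phi(\theta-c)\le2\Gamma n$, and step 1 never increases it, since $\theta\in K$. A test that fires has $\ip{v}{\theta-c}>\Gamma$. A firing at level $j$ therefore lowers $\Phi(\theta-c)$ by at least $2^j\Gamma^2-2^{j+1}\cdot2\Gamma\ge2^j\Gamma^2/2$. So the sum of $2^j$ over all firings is at most $4n/\Gamma\le n/2$. It follows that $W_J$ stays trivial and that some pass ends with no firing. In that pass every sampled $r$ satisfies
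\begin{equation}\label{eq:pass}
|\ip{r}{\theta-c}|\le3\Gamma\sum_j|P_jr|\le3\Gamma\sqrt J\,|r| .
\end{equation}

Call $y$ \emph{bad} if a fresh joint run of the analysts violates the outer inequality of \eqref{eq:pass} with probability greater than $\beta/2$. The probability that some pass has a bad $y$ but no violation among its $R$ runs is at most $(n+1)e^{-\beta R/2}\le\beta/4$. So with probability at least $1-\beta$, every analyst has error at most $3\sigma\Gamma\sqrt J\,\|q_a\|_A$ on the released table. This is within the stated bound.

\emph{Privacy.} Fix neighbors and let $w=\theta'-\theta$, so that $|w|\le2/\sigma$. Consider the transcript of all measurements, test outcomes and analysts' coins. Let $\mathcal L$ be its log-likelihood ratio between $\theta$ and $\theta'$, and take expectations under $\theta$. For a step in direction $v$, write $h=\ip{v}{w}$, and let $l$ be its contribution to $\mathcal L$.

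A Gaussian measurement has $\E e^{kl}=e^{k(k+1)h^2/2}\le e^{k^2h^2}$. For a test that fires with probability $p$, passing to $\theta'$ shifts the log-odds by $h$. With $s=kh$, which satisfies $|s|\le1/8$,
\begin{align*}
\E\,e^{kl-3s^2\one\{\text{fires}\}}&=\bigl(1+p(e^h-1)\bigr)^k\bigl(1+p(e^{-s-3s^2}-1)\bigr)\\
&\le\exp\bigl(p\,[\,k(e^h-1)+e^{-s-3s^2}-1\,]\bigr)\le1 .
\end{align*}
The last step uses $e^z-1\le z+z^2$ for $|z|\le1$. This gives $k(e^h-1)\le s+s^2$ and $e^{-s-3s^2}-1\le-s-s^2$.

Multiplying these conditional bounds over the transcript gives
\[\E\exp\Bigl(k\mathcal L-k^2|w|^2-4k^2\sum_{v\text{ fired}}\ip{v}{w}^2\Bigr)\le1 .\]
A vector that fires at level $j$ remains in $W_{j+1}\oplus\dots\oplus W_J$ from then on. The vectors that fire at any one level are therefore orthonormal, and the sum above is always at most $J|w|^2$. Hence $\E e^{k\mathcal L}\le\exp(20Jk^2/\sigma^2)\le e^{k\eps/2}$. So $\Prb(\mathcal L>\eps)\le e^{-k\eps/2}=\delta$, which implies $(\eps,\delta)$-privacy.
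\end{proof}

\end{document}
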